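# Optimal error bounds for Huber total variation reconstructions in ray tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds are derived for total variation (TV) and Huber total variation reconstructions from line integrals observed in white noise of level $\epsilon$. The unknown model has $C^2$ edges of nonvanishing contrast and is Lipschitz continuous between them. The Huber reconstruction is shown to consist of the model, an explicit halo along its edges and a small remainder. This gives a squared error of order $\epsilon^{16/21}$, whereas no choice of the TV parameter gives an exponent above $8/11$. Solving the Huber problem once more, with the residuals added back, removes the halo. The squared error then has order $\epsilon^{4/5}$, which no method can improve. The upper bounds hold up to logarithmic factors and require no source condition.

## 1. Introduction

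This paper has two goals. One is to decide whether a variant of the total variation penalty can be more accurate in tomography than total variation itself, by more than a constant factor. The other is to find a method of this type whose accuracy is the best possible.

Earth models combine sharp boundaries with gradual transitions. Loris and Verhoeven (2012) reconstructed such a model from noisy ray integrals with several penalties, including the total variation (TV) of Rudin et al. (1992) and its Huber variant (HTV). Their comparison is qualitative. More recent comparisons in travel time tomography, such as that of Kurosawa (2026), are also experimental.

The theoretical benchmark for this problem is due to Candès and Donoho (2002); see also Korostelev and Tsybakov (1993). The data are
$$y=Ku^\star+\epsilon n,\tag{1}$$
where $K$ integrates the planar model $u^\star$ along lines and $n$ is white noise. For models that are $C^2$ away from $C^2$ edges, linear methods have a mean squared error of order $\epsilon^{1/2}$ and wavelet shrinkage reaches $\epsilon^{2/3}$. Curvelet shrinkage comes arbitrarily close to the optimal exponent $4/5$, by using elongated functions aligned with the edges.

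Less is known about TV-like penalties. A multiscale TV estimator has squared error $\epsilon^{2/3}$, up to logarithms, on bounded functions of bounded variation (del Álamo and Munk, 2020). Under exact or approximate source conditions there are rates in Bregman distance (Burger and Osher, 2004; Burger et al., 2018), and results on level sets (Iglesias et al., 2018; De Castro et al., 2024). For denoising one may consult Hütter and Rigollet (2016) and Zhang (2026). None of these results separates the rate of HTV from that of TV, or reaches the curvelet rate for (1).

We prove the following for models that are Lipschitz continuous between $C^2$ edges, with jumps bounded away from zero. Here $\lesssim$ hides a power of $\log(1/\epsilon)$, and the statements hold with probability tending to one. With suitable parameters, the Huber reconstruction $u^{(1)}$ satisfies
$$\|u^{(1)}-u^\star\|^2\lesssim\epsilon^{16/21}.\tag{2}$$
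In contrast, for every $\delta>0$ and small $\epsilon$ the class contains a model for which
$$\|u^{\rm TV}_\lambda-u^\star\|^2\ge\epsilon^{8/11+\delta}\qquad\text{for all }\lambda>0.\tag{3}$$
As $16/21>8/11$, the Huber penalty gains a power of the noise level. Our main result concerns a second reconstruction $u^{(2)}$, obtained from one more Huber problem. With suitable parameters it satisfies
$$\|u^{(2)}-u^\star\|^2\lesssim\epsilon^{4/5}.\tag{4}$$
This is the minimax rate. It is thus reached by two convex problems with a first order penalty, without any directional dictionary.

Section 2 defines the models and the reconstructions, and Section 3 describes an iterative algorithm. Section 4 gives explicit formulas for the systematic error of the Huber penalty near an edge. Bounds (2) and (4) are proven in Section 5 (Theorem 1), and the lower bounds in Section 6 (Theorem 2).

## 2. Comparison of the total variation and Huber penalties

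### 2.1 Models and reconstructions

Let $B_t$ be the disc of radius $t$ around the origin. We write $Ku(\vartheta,t)$ for the integral of $u$ along the line $x\cdot\vartheta=t$, and use the measure $d\vartheta\,dt/4\pi$ on $S^1\times\mathbb R$. Then
$$N=K^*K=(-\Delta)^{-1/2}$$
is convolution with $1/(2\pi|x|)$. As usual with white noise, the misfit $\frac12\|Ku-y\|^2$ stands for $\frac12\|Ku\|^2-\langle y,Ku\rangle$.

Fix $M\ge1$. The class $\mathcal M$ consists of the models $u^\star$ with the following properties.

1. The model vanishes outside $B_1$, and $|u^\star|\le M$.
2. Its edge set $\Gamma\subset B_1$ is a nonempty union of disjoint simple closed $C^2$ curves of total length at most $M$. The two open discs of radius $1/M$ tangent to $\Gamma$ at any of its points do not meet $\Gamma$.
3. Off $\Gamma$ the model is locally Lipschitz with $|\nabla u^\star|\le M$. Its jump across $\Gamma$ has size $a\ge1/M$.

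The edges and the jumps are unknown. Let $d$ be the signed distance to $\Gamma$, positive on the higher side of the jump. It is $C^2$, with bounded Hessian, in the *tube* $|d|<1/(2M)$. There we put $\nu=\nabla d$ and $\tau=\nu^\perp$. Outside the tube only the distance $|d|$ is used. With $\delta_\Gamma$ the arclength measure,
$$Du^\star=a\nu\,\delta_\Gamma+\nabla u^\star\,dx .$$

All minimizations are over the space $X$ of functions of bounded variation on $\mathbb R^2$ that vanish outside $B_2$. Errors are measured in $L^2(B_1)$. With $\mathrm{TV}(u)=\int_{\mathbb R^2}|Du|$, the TV reconstruction is
$$u^{\rm TV}_\lambda=\arg\min_u\ \tfrac12\|Ku-y\|^2+\lambda\,\mathrm{TV}(u).\tag{5}$$

The Huber function (Huber, 1964) has a second parameter $\alpha$. With $\mu=\lambda/\alpha$, it is $\Phi(\xi)=\mu|\xi|^2/2$ for $|\xi|\le\alpha$ and $\Phi(\xi)=\lambda|\xi|-\lambda\alpha/2$ otherwise. For a bounded vector field $b$ vanishing outside $B_2$ we set
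$$\mathrm{HTV}(u;b)=\int\Phi(Du+b)=\min_{g\in L^2}\Big\{\lambda\int|Du+b-g|+\frac\mu2\int|g|^2\Big\};\tag{6}$$
compare Chambolle and Lions (1997). The optimal $g$ is the absolutely continuous part of $Du+b$, projected onto the disc of radius $\alpha$. The two reconstructions are
$$
\begin{aligned}
u^{(1)}&=\arg\min_u\ \tfrac12\|Ku-y\|^2+\mathrm{HTV}(u;0),\\
u^{(2)}&=\arg\min_u\ \tfrac12\|Ku-(2y-Ku^{(1)})\|^2+\mathrm{HTV}(u;g^{(1)}),
\end{aligned}\tag{7}
$$
where $g^{(1)}$ is the optimal field for $u^{(1)}$. Both problems use the same $\lambda$ and $\mu$.

In terms of the measure $\sigma=Du-g$, the first problem has two quadratic terms and an $\ell_1$ penalty on $\sigma$. The second problem adds the residual back in *both* quadratic terms. It is therefore one step of the Bregman iteration of Osher et al. (2005), applied to $\sigma$ alone. Bregman iterations on such a split variable were studied by Huang et al. (2016), and two-step bias reduction by Brinkmann et al. (2017). Our contribution is the error analysis.

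### 2.2 Quantitative comparison

Table 1 collects the results. Throughout, $L=\log(1/\epsilon)$.

| Method | $\lambda$ | $\mu$ | Worst squared error on $\mathcal M$ |
|---|---|---|---|
| TV | any | none | $\ge\epsilon^{8/11+o(1)}$ |
| Huber, $u^{(1)}$ | $\epsilon^{20/21}$ | $\epsilon^{8/7}$ | $\lesssim\epsilon^{16/21}$ |
| Corrected Huber, $u^{(2)}$ | $\epsilon^{4/5}/L$ | $\epsilon^{6/5}$ | $\lesssim\epsilon^{4/5}$ |
| Any method (in mean) | | | $\ge c\,\epsilon^{4/5}$ |

*Table 1: The bounds of Theorems 1 and 2. The Huber parameters depend only on the noise level.*

The following heuristic explains the exponents; it is not used in the proofs. A length penalty $\lambda$ averages the noise along an edge over a distance $\sqrt\lambda$, so the edge is misplaced by about $\epsilon\lambda^{-1/4}$. TV also flattens gradual variations of wavelength below $\lambda^{1/3}$, at a cost $\lambda^{2/3}$. Balancing the two gives $8/11$.

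In the Huber penalty gradual variations are governed by $\mu$, and the second cost becomes $\mu^{2/3}$. The price is a halo around each edge, of squared norm $\lambda^2/\mu$. Balancing all three terms gives $16/21$. The correction step removes the halo.

In both parameter choices $\alpha=\lambda/\mu$ tends to infinity. This is opposite to the common use of the Huber function as a slight smoothing of TV.

## 3. Algorithm

After discretization, both problems (7) can be solved with the algorithm of Loris and Verhoeven (2011), in its form for general convex penalties. Let $\Pi_\lambda$ be the pixelwise projection onto the disc of radius $\lambda$, and let $t=\tau_2/\tau_1$. The iteration is
$$
\left\{\begin{aligned}
\tilde u^{k+1}&=u^k+\tau_1K^T(y-Ku^k)-\tau_1\,\mathrm{grad}^Tq^k\\
q^{k+1}&=\Pi_\lambda\!\left(\frac{q^k+t\,(\mathrm{grad}\,\tilde u^{k+1}+b)}{1+t/\mu}\right)\\
u^{k+1}&=u^k+\tau_1K^T(y-Ku^k)-\tau_1\,\mathrm{grad}^Tq^{k+1},
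\end{aligned}\right.
$$
with $\tau_1\|K\|^2<2$ and $\tau_2\|\mathrm{grad}\|^2<1$. A first run with $b=0$ returns $u^{(1)}$ and $q=\mu g^{(1)}$. The second run uses $b=q/\mu$ and the data $2y-Ku^{(1)}$. The theorems below concern the exact minimizers of the continuous problems.

## 4. Explicit formulas for the halo

From now on $\epsilon$ is sufficiently small, and $c,C$ are positive constants that may depend on $M$. Both $f\lesssim g$ and $f=\tilde O(g)$ mean $|f|\le L^Cg$. For a kernel $k$ we write $k_s=s^{-2}k(\cdot/s)$. We fix a smooth function $0\le\theta\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Standard facts on functions of bounded variation are taken from Ambrosio et al. (2000).

Let $S$ be the compactly supported, piecewise constant function with $DS=\nu\delta_\Gamma$. It has the edges of $u^\star$, with unit jumps. Let $G$ have Fourier transform $(1+|\xi|^3)^{-1}$. The halo is
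$$H=J\,(G_r*S-S),\qquad r=\mu^{1/3},\qquad J=\frac{3\sqrt3}{2}\,\frac{\lambda}{r^2}.\tag{8}$$
Adding $H$ to the model lowers each jump by $J$ and spreads the lost part over a width $r$. Let $\kappa$ be a smooth cutoff supported in $B_2$ and equal to $1$ on $B_{3/2}$.

**Lemma 1.** *Let $r$ be small and $J\le1$. Then $\|H\|_2^2\le C\lambda^2/\mu$. Moreover, there is a $C^1$ field $q_0$, supported in $B_2$ and equal to $\lambda\nu$ on $\Gamma$, such that for all unit vectors $e$*
$$\lambda-q_0\cdot e\ge c\lambda(1-\nu\cdot e)\ \text{ in the tube},\qquad \lambda-q_0\cdot e\ge c\lambda\ \text{ for }|d|\ge r,\tag{9}$$
*and, with remainders bounded in the supremum norm,*
$$D(\kappa H)=-J\nu\delta_\Gamma+q_0/\mu+O(1),\qquad F:=\operatorname{div}q_0-N(\kappa H)=O(\lambda).\tag{10}$$

*Proof.* A dyadic decomposition of the symbol gives
$$|G|+|\nabla G|+|\Delta G|\le C|x|^{-1}(1+|x|)^{-4}.$$
Hence $|H|\le CJ(1+|d|/r)^{-3}$, and $\|H\|_2^2\le CJ^2r\le C\lambda^2/\mu$.

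Define
$$Q(t)=\frac{3\sqrt3}{2}\int G(x_1,t)\,dx_1=\frac{3\sqrt3}{4\pi}\int\frac{\cos t\xi}{1+|\xi|^3}\,d\xi,\qquad q_0=\lambda\,Q(d/r)\,\theta(8Md)\,\nu .$$
We have $Q(0)=1$, $|Q(t)|<1$ for $t\ne0$, and $|Q|+|Q'|=O(t^{-4})$ at infinity. Thus $Q\ge-1+c$ everywhere and $|Q(t)|\le1-c$ for $|t|\ge1$. This gives (9).

Take a point $x$ in the tube. Choose coordinates with the origin at its nearest point on $\Gamma$ and with $\nu=(0,1)$. The bounded function $S-1_{\{y_2>0\}}$ takes one constant value on both tangent discs. The rest of $B_{1/M}$ lies in $\{|y_2|\le My_1^2\}$. For $k=\nabla G$ or $k=\Delta G$, which have integral zero, it follows that
$$|k_r*(S-1_{\{y_2>0\}})(x)|\le C\int\frac{y_1^2\,dy_1}{r|y_1|(1+|y_1|/r)^4}+Cr^3\le Cr .$$
Computing the convolutions with the half-plane, we find in the tube
$$\mu J\,\nabla(G_r*S)=\lambda Q(d/r)\nu+O(\lambda r),\qquad \mu J\,\Delta(G_r*S)=\frac\lambda rQ'(d/r)+O(\lambda).$$
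For $|d|\ge1/(8M)$ all these terms are covered by the remainders, because $k_r*S=O(r^3)$ there.

The Fourier transform shows that $NH=\mu J\,\Delta(G_r*S)$. Finally $\Delta d$ is bounded in the tube, and $(1-\kappa)H=O(Jr^3|x|^{-5})$. These facts give (10). ∎

## 5. Proof of the error bounds for the Huber reconstructions

A global energy estimate only bounds the squared data error by $r^3$, and most of this may come from the gradual variations. To locate the edges we need to show that the energy near $\Gamma$ is of order $r^4$. We prepare this with three lemmas.

Let $\varphi$ be a smooth radial probability density supported in $B_1$, and write $\bar f_s=\varphi_s*f$. Let $\zeta=K^*n$, so that $\langle\zeta,\psi\rangle$ is Gaussian with variance $\|K\psi\|^2$. We use the usual tail and concentration bounds for Gaussian suprema (Giné and Nickl, 2016, Chapter 2).

**Lemma 2.** *With probability at least $1-\epsilon$ the following bounds hold for all $\psi\in X$ and $0<s\le1$, where $L_s=\log(1/(\epsilon s))$:*
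$$
\begin{gathered}
|\bar\zeta_s|+s|\nabla\bar\zeta_s|\le CL_ss^{-1/2}\ \text{ on }B_4,\\
|\langle\bar\zeta_s,\psi\rangle|\le CL_ss^{-1}\|K\psi\|,\qquad
|\langle\zeta-\bar\zeta_s,\psi\rangle|\le CL_ss^{1/2}\,\mathrm{TV}(\psi).
\end{gathered}\tag{11}
$$
*On the same event, for every model in $\mathcal M$, every $\psi\in X$ supported in its tube and every $\ell\in[\epsilon,1]$,*
$$|\langle\zeta,\psi\rangle|\le CL\,\ell^{-1/2}\Big(\|\psi\|_1+\ell\int|\tau\cdot D\psi|+\ell^2\,\mathrm{TV}(\psi)\Big).\tag{12}$$

*Proof.* For $k\in C_c^\infty$ the field $s^{1/2}k_s*\zeta(x)$ has bounded variance, and so do its derivatives under $s\nabla_x$ and $s\partial_s$. A union bound over dyadic scales $s$ and squares of side $s$ bounds it by $CL_s$ on $B_4$. This gives the first line of (11). The second bound follows because a smooth cutoff of $\bar\zeta_s$ has $\dot H^{1/2}$ norm at most $CL_s/s$.

Since $\partial_t\varphi_t=-\operatorname{div}(x\varphi)_t$, we have
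$$\zeta-\bar\zeta_s=\operatorname{div}\int_0^s(x\varphi)_t*\zeta\,dt .$$
The integral is a continuous field of size at most $CL_ss^{1/2}$. This defines $\zeta$ on all of $X$ and completes (11).

Now take $s=\epsilon^4$. For a unit vector $e$ and $t\le1$ let $I_t(x)=\int_0^t\bar\zeta_s(x+t'e)\,dt'$. The covariance of $\bar\zeta_s$ is at most $C/(s+|x-x'|)$, so $I_t(x)$ has variance at most $CLt$. A union bound on a net of mesh $\epsilon^{10}$ in $(x,e,t)$, together with (11), gives $|I_t|\le CL\sqrt\ell$ on $B_3$ for all $t\le\ell$. From the identity
$$\bar\zeta_s=\ell^{-1}I_\ell-\partial_e\Big(\ell^{-1}\int_0^\ell I_t\,dt\Big)$$
we obtain
$$|\langle\bar\zeta_s,\psi\rangle|\le CL\ell^{-1/2}\Big(\|\psi\|_1+\ell\int|e\cdot D\psi|\Big).$$
Split $\psi$ by a partition of unity of scale $\ell$. On each piece apply this bound with an $e$ satisfying $|e-\tau|\le C\ell$. The remainder $\zeta-\bar\zeta_s$ is covered by (11), since $s^{1/2}\le\ell^{3/2}$. ∎

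We work on this event from now on. By (11) the functionals in (5) and (7) are coercive, and the noise term is continuous under $L^1$ convergence with bounded variation. Minimizers therefore exist, and they are unique because $K$ is injective. Comparison with $u=0$, using (11) with $s=\epsilon^3$, shows that the reconstructions considered below have total variation at most $\epsilon^{-C}$ whenever $\lambda\ge\epsilon^2$.

Next we introduce weights. Let $\epsilon\le r\le\epsilon^{1/3}$ and $R=Ar$. The constant $A\ge20$ will be fixed later, and constants denoted by $C$ do not depend on it. Let $P_R(x)=\frac R{2\pi}(R^2+|x|^2)^{-3/2}$ be the Poisson kernel. For $x_0\in B_1$ put
$$\chi=\min\{1,\ C_1P_R*(R\,\delta_\Gamma+R^2\delta_{x_0})\}.\tag{13}$$
The convolution is bounded above everywhere, and bounded below on $\{|d|\le R\}\cup B(x_0,R)$. We choose $C_1$ so that $\chi=1$ on this set. Since $P_R*P_R=P_{2R}\le2P_R$, we have
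$$|\nabla\chi|\le C\chi/R,\qquad P_R*\chi\le C\chi,\qquad \int\chi\le CR,$$
and $\chi\le CR^2|x|^{-3}$ outside $B_{3/2}$. Define
$$[W,V]=\frac1{4\pi}\iint\chi(x)\frac{(W(x)-W(y))(V(x)-V(y))}{|x-y|^3}\,dx\,dy,$$
and write $[V]^2=[V,V]$ and $\|V\|_\chi^2=\int\chi V^2$. The next lemma is a weighted variant of a familiar computation for $(-\Delta)^{1/2}$ (Córdoba and Córdoba, 2003).

**Lemma 3.** *Let $v\in X$, $V=Nv$, $s>0$ and $W\in L^4$ with $[W]<\infty$. Then*
$$|\langle\chi W,v\rangle-[W,V]|\le CR^{-1/2}\|W\|_\chi[V],\qquad \|\chi W\|_{\dot H^{1/2}}\le C\big([W]+R^{-1/2}\|W\|_\chi\big),\tag{14}$$
$$s\|\bar v_s\|_\chi^2\le C[V]^2,\tag{15}$$
$$\|V\|_\chi^2\le C\Big(r[V]^2+\int_{B_{3/2}}\chi\bar V_r^2+R^2\|Kv\|^2\Big).\tag{16}$$
*For the constant weight $\chi\equiv1$, (15) remains true, $\langle W,v\rangle=[W,V]$ and $[V]=\|Kv\|$.*

*Proof.* As $v=(-\Delta)^{1/2}V$, the pairing $\langle\chi W,v\rangle$ is the unweighted form of $\chi W$ and $V$. Write
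$$(\chi W)(x)-(\chi W)(y)=\chi(x)(W(x)-W(y))+W(y)(\chi(x)-\chi(y)).$$
With $\omega=\min(1,|x-y|/R)$ we have $|\chi(x)-\chi(y)|\le C\omega\,(\chi(x)+\chi(y))$ and
$$\int(\chi(x)+\chi(y))\frac{\omega^2}{|x-y|^3}\,dx\le\frac CR\chi(y).$$
For the latter, use $\chi(x)\le C\chi(y)$ when $|x-y|\le R$, and $P_R*\chi\le C\chi$ otherwise. The Cauchy–Schwarz inequality and $\chi\le1$ now give (14).

The kernel $(-\Delta)^{1/2}\varphi_s$ has integral zero and is bounded by $C(s+|x|)^{-3}$. Another application of Cauchy–Schwarz gives
$$s\,\bar v_s(x)^2+s^{-1}(V-\bar V_s)(x)^2\le C\int\frac{|V(x)-V(y)|^2}{|x-y|^3}\,dy .$$
This proves (15) and the part of (16) inside $B_{3/2}$. Outside we use the decay of $\chi$ and the Sobolev inequality $\|V\|_4\le C\|Kv\|$. ∎

The last lemma exploits approximate monotonicity across an edge.

**Lemma 4.** *Let $\chi$ be as in (13), or $\chi\equiv1$. Let $v\in X$ with $\mathrm{TV}(v)\le\epsilon^{-C}$, and $V=Nv$. For $\epsilon\le t\le R/2$,*
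$$\int_{|d|<t}|v|+\int_{|d|<t/2}|d|\,|Dv|\ \lesssim\ [V]+t\int_{0<|d|<t}(|Dv|-\nu\cdot Dv)+\epsilon^{10}.$$

*Proof.* Put $p(z)=\min(|z|,t-|z|)_+$. Hardy's inequality on the normal segments gives
$$\int_{|d|<t}|v|\le C\int p(d)|Dv|+C\int_{t/3<|d|<2t/3}|v| .$$
In the last integral we compare $v$ with $\bar v_{t/6}$ and use (15). The result is
$$\int_{|d|<t}|v|\le C\int p(d)|Dv|+C[V].\tag{17}$$

Let $\tilde p$ be a mollification of $p$ at a scale $s=\epsilon^{C'}$, with $C'$ large. Integration by parts gives
$$\int p(d)\,\nu\cdot Dv\le|\langle\tilde p'(d),v\rangle|+Ct\int_{|d|<t}|v|+\epsilon^{10}.$$
The function $W=\tilde p'(d)$ is bounded, has bounded variation and has Lipschitz constant at most $C/s$. Therefore $\|W(\cdot+z)-W\|_2^2\le C\min(|z|^2/s,|z|,1)$, and $[W]^2\le CL$. Also $\|W\|_\chi^2\le CR$, and $\chi=1$ on the support of $W$. Lemma 3 yields $|\langle W,v\rangle|\lesssim[V]$.

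Add $\int p(d)(|Dv|-\nu\cdot Dv)$ to both sides, and absorb the term $Ct\int|v|$ by means of (17). ∎

**Theorem 1.** *Let $\mu=r^3$ and suppose that*
$$r\le\epsilon^{1/3},\qquad r^{5/2}\le\lambda\le r^2/L,\qquad \epsilon\le L\,r^2\lambda^{1/4}.\tag{18}$$
*With probability at least $1-\epsilon$, simultaneously for all $u^\star\in\mathcal M$,*
$$\|u^{(1)}-u^\star-H\|_{L^2(B_1)}^2+\|u^{(2)}-u^\star\|_{L^2(B_1)}^2\lesssim r^2.\tag{19}$$
*In particular, (2) holds for $\lambda=\epsilon^{20/21}$ and $\mu=\epsilon^{8/7}$, and (4) holds for $\lambda=\epsilon^{4/5}/L$ and $\mu=\epsilon^{6/5}$.*

*Proof.* Both parameter choices satisfy (18). For the first one, $r^2=\lambda^2/\mu=\epsilon^{16/21}$. The last sentence thus follows from (19) and Lemma 1.

*Step 1: the energy inequality.* We treat the two problems (7) together, numbering them $j=1,2$. Let $(u,g)$ be the optimal pair and $\sigma=Du+b-g$. As reference model we take $u_0=u^\star+\kappa H$ for $j=1$, and $u_0=u^\star$ for $j=2$. Put
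$$v=u-u_0,\qquad V=Nv,\qquad \gamma=g-q_0/\mu .$$
Then $|\mu\gamma|\le2\lambda$. By (10),
$$Dv=\sigma-\sigma_0+\gamma-h,\qquad \sigma_0=a_0\nu\delta_\Gamma .\tag{20}$$
For $j=1$ we have $a_0=a-J$ and $h=O(1)$. For $j=2$ we have $a_0=a$ and $h=\nabla u^\star+\gamma^{(1)}$. In both cases $a_0$ is Lipschitz, and it is positive because $J\le C/L$.

Define
$$Z=j\epsilon\zeta+F-W,$$
where $W=0$ for $j=1$ and $W=V^{(1)}$ for $j=2$. The derivative of the data term at $u$ equals $V-Z+\operatorname{div}q_0$ in both cases. Varying $(u,g)$ in a direction $(\psi,\nabla\psi)$ with $\psi\in C_c^\infty(B_2)$ therefore gives
$$V=Z+\mu\operatorname{div}\gamma\qquad\text{in }B_2.\tag{21}$$

Let $\chi$ be either $1$ or a weight (13). Set $m=1$ in the first case and $m=R$ in the second. For small $t>0$ compare $(u,g)$ with
$$\big(u-t\chi v,\ \ g-t(\chi(\gamma-h)+v\nabla\chi)\big).$$
By (20), this replaces $\sigma$ by $(1-t\chi)\sigma+t\chi\sigma_0$. Let $t\downarrow0$, integrate the term with $\operatorname{div}q_0$ by parts, and use $q_0\cdot\sigma_0=\lambda|\sigma_0|$. We obtain
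$$\langle\chi V,v\rangle+\int\chi\,d\mathcal B+\mu\|\gamma\|_\chi^2\le\langle Z,\chi v\rangle+\mu\int\chi\,\gamma\cdot h-\mu\int v\,\gamma\cdot\nabla\chi,\tag{22}$$
where $\mathcal B=\lambda|\sigma|-q_0\cdot\sigma\ge0$.

The measure $\mathcal B$ is a local Bregman distance. As in the classical calibration argument for minimal surfaces, it controls the direction of $\sigma$. Indeed, by (9),
$$\lambda(|\sigma|-\nu\cdot\sigma)\le C\mathcal B\ \text{ in the tube},\qquad \lambda|\sigma|\le C\mathcal B\ \text{ for }|d|\ge r.\tag{23}$$

We claim that the finite quantity
$$\mathcal E=[V]^2+\int\chi\,d\mathcal B+\mu\|\gamma\|_\chi^2\qquad\text{satisfies}\qquad \mathcal E\lesssim r^3m.\tag{24}$$
We prove this first for $j=1$ and then for $j=2$, each time starting with $\chi\equiv1$. We may therefore assume that
$$\mu\|h\|_\chi^2+[W]^2\lesssim r^3m .$$
For a weight (13) we may also assume that $\|Kv\|^2\lesssim r^3$ and $\|W\|_\chi^2\lesssim r^4m$. The last bound is (25) below, applied to $j=1$. Write $\mathcal E'=\mathcal E+L^{C_2}r^3m$, with $C_2$ a sufficiently large fixed number.

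*Step 2: the errors caused by the weight.* These are absent for $\chi\equiv1$. By (18) we have $\epsilon r^{-1/2}\lesssim r^2$, so $|\epsilon\bar\zeta_r|+|F|\lesssim r^2$. Mollify (21) at scale $r$ and insert it in (16). Since $\mu^2r^{-2}=r\mu$, this gives
$$\|V\|_\chi^2\le Cr\,\mathcal E'.\tag{25}$$
By (14) it follows that
$$\langle\chi V,v\rangle\ge[V]^2-CA^{-1/2}\mathcal E'.\tag{26}$$

The gradient of $\chi$ vanishes for $|d|<R$. Elsewhere we use the pointwise bound
$$|v|(x)\le|\bar v_r|(x)+C\int_{|y-x|<r}|x-y|^{-1}\,d|Dv|(y),\tag{27}$$
whose kernel has mass $Cr$. Apply Young's convolution inequality in $L^2$ to the part $\gamma-h$ of $Dv$. Apply it in $L^1$ to the part $\sigma$, using $|\mu\gamma|\le2\lambda$. With (15) and (23) we find
$$
\mu\int|v||\gamma||\nabla\chi|\le\frac CA\Big(\frac\mu r\|\gamma\|_\chi\|\bar v_r\|_\chi+\mu\|\gamma\|_\chi\|\gamma-h\|_\chi+\lambda\int_{|d|\ge r}\chi|\sigma|\Big)\le\frac CA\,\mathcal E'.\tag{28}
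$$

*Step 3: an $L^1$ bound.* Put
$$Y=\sqrt{r^3m\,\mathcal E'}+r^{1/2}\mathcal E,\qquad T=\int\chi|v|+r\int_{|d|\ge r}\chi|Dv| .$$
Cauchy–Schwarz gives $r^3\int\chi|\gamma-h|\le CY$. Also $r^3\mathcal E/\lambda\le Y$, by (18). Together with (20) and (23), these bounds control the second term of $T$.

For the first term, use (27) and (15) where $|d|\ge2r$. Where $|d|<2r$ use Lemma 4, again with (20) and (23). Altogether
$$r^2T\lesssim Y,\qquad Y/r^3\lesssim1+\mathcal E/r^3.\tag{29}$$

*Step 4: the noise.* Split $\chi v$ with the cutoff $\theta=\theta(d/r)$. The part $(1-\theta)\chi v$ has total variation at most $CT/r$. By (11) with $s=r$,
$$\epsilon|\langle\zeta,(1-\theta)\chi v\rangle|\lesssim r^2T\lesssim Y .$$

For the part $\theta v$, combine (20), (23), (29) and an integration by parts:
$$\int\theta|\sigma|\le\frac{C\mathcal E}\lambda+\int\theta\,\nu\cdot\sigma\le\frac{C\mathcal E}\lambda+\frac{CT}r+C+\int\theta|\gamma-h|\lesssim1+\frac{\mathcal E}{r^3}.$$
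The same bound then holds for $\mathrm{TV}(\theta v)$. Unit vectors $e$ satisfy $(\tau\cdot e)^2\le2(1-\nu\cdot e)$, while $\tau\cdot\sigma_0=0$ and $\tau\cdot\nabla\theta=0$. Hence
$$\int|\tau\cdot D(\theta v)|\lesssim\Big(\frac{\mathcal E}\lambda\Big)^{1/2}\Big(1+\frac{\mathcal E}{r^3}\Big)^{1/2}+\int\theta|\gamma-h| .$$
Apply (12) with $\ell=\sqrt\lambda\le r$. As $\epsilon\ell^{-1/2}\le Lr^2$, we obtain
$$\epsilon|\langle\zeta,\theta v\rangle|\lesssim r^2T+r^2\sqrt{\mathcal E(1+\mathcal E/r^3)}+r^3\!\int\theta|\gamma-h|+r^4(1+\mathcal E/r^3)\lesssim Y .$$

The remaining terms in (22) are also $\tilde O(Y)$. For $F$ this follows from (10) and (29), for $W$ from Lemma 3, and for $h$ from Cauchy–Schwarz. With (26) and (28) we arrive at
$$\mathcal E\le CA^{-1/2}\mathcal E'+\tilde O\big(\sqrt{r^3m\,\mathcal E'}+r^{1/2}\mathcal E\big).$$
Fixing $A$ large proves (24), uniformly in the point $x_0$ of (13).

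*Step 5: the error away from the edges.* Cover $\{x\in B_1:|d|\ge4r\}$ by discs $D_i$ of radius $r$, centered in this set, whose doubles $D_i'$ have bounded overlap. The Sobolev–Poincaré inequality gives
$$\|v-\bar v_r\|_{L^2(D_i)}\le C|Dv|(D_i').$$
By (24) with $\chi\equiv1$ we have
$$\|\bar v_r\|_2^2\lesssim r^2,\qquad \sum_i\Big(\int_{D_i'}|\gamma-h|\Big)^2\lesssim r^2,\qquad \sum_i|\sigma|(D_i')\lesssim r^3/\lambda .$$
Taking $x_0$ at the center of $D_i$ gives in addition $|\sigma|(D_i')\lesssim r^4/\lambda$. Therefore $\sum_i|\sigma|(D_i')^2\lesssim r^7/\lambda^2\le r^2$. This proves (19) on the covered set.

*Step 6: the error near the edges.* On $\{|d|\le8r\}$, (24) and (29) give $\int|v|\lesssim r^2$ and $\int|\gamma-h|\lesssim r$. It remains to control large values of $v$.

Extend $a_0$ constantly along the normals and put $\tilde v=v+a_01_{\{d>0\}}$. By (20) and (23), the measure $|D\tilde v|-\nu\cdot D\tilde v$ has mass $\lesssim r^4/\lambda+r\lesssim r$ on this set. With $M'=\sup a_0$, let $z$ be either $\max(\tilde v-M',0)$ or $\min(\tilde v+M',0)$. Then $|z|\le|v|$, and the coarea formula gives
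$$|Dz|-\nu\cdot Dz\le|D\tilde v|-\nu\cdot D\tilde v .$$
Now let $\theta=\theta(d/4r)$. Integrating $\theta\,\nu\cdot Dz$ by parts shows that
$$\|\theta z\|_2\le C\,\mathrm{TV}(\theta z)\lesssim r+r^{-1}\int_{|d|\le8r}|v|\lesssim r .$$
Where $|v|\le4M'$ we have $v^2\le4M'|v|$. Elsewhere one of the two functions $z$ satisfies $|z|\ge|v|/2$. Thus $\int_{|d|\le4r}v^2\lesssim r^2$, which completes the proof. ∎

If the outputs are clipped to $[-M,M]$, the exceptional event contributes at most $C\epsilon$ to the mean squared error. Bounds (2) and (4) then also hold in expectation.

## 6. Proof of the lower bounds

Fix a smooth convex set $U\subset B_{1/2}$ whose boundary contains a straight segment. We assume that $M$ is large enough for the models below to belong to $\mathcal M$.

**Theorem 2.** *(a) Every estimator $\hat u$ based on the data (1) satisfies*
$$\sup_{u^\star\in\mathcal M}\mathbb E\|\hat u-u^\star\|_{L^2(B_1)}^2\ge c\,\epsilon^{4/5}.$$
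*(b) Let $0<\delta\le1/100$. For small $\epsilon$ there is a model $u^\star\in\mathcal M$ such that, with probability at least $1-2\epsilon$,*
$$\inf_{\lambda>0}\|u_\lambda^{\rm TV}-u^\star\|_{L^2(B_1)}^2\ge\epsilon^{8/11+3\delta}.$$

*Proof.* Part (a) is the usual hypercube argument. With $\rho=\epsilon^{2/5}$, add to $1_U$ an arbitrary subset of about $\rho^{-2}$ disjoint bumps $\rho\,\varphi((x-x_i)/\rho)$ supported in $B_1\setminus B_{3/4}$. Each bump has squared norm $c\rho^4$, and its data have squared norm $C\rho^5=C\epsilon^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the bound $c\rho^2$.

For (b), the constants may depend on $\delta$. Put $\rho=\epsilon^{4/11+\delta}$ and
$$u^\star=1_U+f,\qquad f=\partial_1\big(\rho^2\omega(x)\sin(x_1/\rho)\big),$$
where $\omega\ne0$ is a fixed smooth function supported in $B_1\setminus B_{3/4}$. Then $\|f\|_2^2\ge c\rho^2$ and $\|Kf\|^2\le C\rho^3$.

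Write $u=u_\lambda^{\rm TV}$, $v=u-u^\star$ and $V=Nv$. Optimality means that
$$\langle V-\epsilon\zeta,u-u'\rangle+\lambda\,\mathrm{TV}(u)\le\lambda\,\mathrm{TV}(u')\qquad\text{for all }u'\in X.\tag{30}$$
Taking $u'=u+\psi$, and then $u'=u^\star$ together with (11), gives
$$|\langle V-\epsilon\zeta,\psi\rangle|\le\lambda\,\mathrm{TV}(\psi),\tag{31}$$
$$\|Kv\|\le C\sqrt\lambda+C\epsilon L_s/s\qquad\text{whenever }C\epsilon L_ss^{1/2}\le\lambda.\tag{32}$$

We need two further properties of the noise. For fixed functions $\psi_i$, the variable $\sum_i\langle\zeta,\psi_i\rangle_+$ has mean $(2\pi)^{-1/2}\sum_i\|K\psi_i\|$. Its Lipschitz constant in $n$ is at most $\max_I\|K\sum_{i\in I}\psi_i\|$. We apply Gaussian concentration to two families.

- For dyadic $s\le C\epsilon^{1/2}$, take about $s^{-2}$ disjoint bumps $(\partial_1\varphi)((x-x_i)/s)$ in $B_{1/2}$. The mean is at least $cs^{-1/2}$ and the Lipschitz constant is bounded. So some subset has a sum $\psi$ with
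$$\langle\zeta,\psi\rangle\ge cs^{-1/2}.\tag{33}$$
- For dyadic $\epsilon\le t\le l\le\epsilon^{1/2}$, take the indicators of about $1/l$ isosceles triangles of base $l$ and height $t$, standing outside $U$ on its straight side. As the kernel of $N$ is positive, each has $\|K\psi_i\|^2\ge ct^2l$, while every partial sum has $\|K\psi\|\le Ct\sqrt L$. So some partial sum satisfies
$$\langle\zeta,\psi\rangle\ge ctl^{-1/2}.\tag{34}$$

The failure probabilities are at most $e^{-c/s}$ and $e^{-c/(lL)}$, and their sum is below $\epsilon$. The rest of the proof is deterministic.

*Case 1: $\lambda\ge\epsilon^{12/11+\delta}$.* Use (30) with $u'=1_U$, and (11) with $s=\epsilon^{2/5}$. This gives
$$\lambda\,\mathrm{TV}(u)\le\lambda\,\mathrm{TV}(1_U)+C\rho^3+\tilde O(\epsilon^{6/5})(1+\mathrm{TV}(u)),$$
and therefore $\mathrm{TV}(u)\le\mathrm{TV}(1_U)+o(1)$.

We may suppose that $\|v\|_{L^2(B_1)}\le\rho$. Testing $Du$ against a fixed extension of $\nu$ shows that $|Du|(B_{3/4})\ge\mathrm{TV}(1_U)-o(1)$. The variation of $u$ on the support of $\omega$ is thus $o(1)$, and integration by parts gives $\langle u,f\rangle=o(\rho^2)$. Since $\langle u^\star,f\rangle=\|f\|_2^2$, it follows that $\|v\|_{L^2(B_1)}^2\ge c\rho^2$.

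*Case 2: $\lambda\le\epsilon^{5/4}$.* Take a dyadic $s$ comparable to a large constant times $(\lambda/\epsilon)^2$, and $\psi$ from (33). As $\mathrm{TV}(\psi)\le C/s$, (31) gives $\langle V,\psi\rangle\ge c\epsilon s^{-1/2}$.

On the other hand $\psi=\partial_1\Psi$ with $\|\Psi\|_2\le Cs$. Splitting $v$ with a fixed cutoff supported in $B_1$, we get
$$\langle V,\psi\rangle\le Cs\|\nabla V\|_{L^2(B_{1/2})}\le Cs\big(\|v\|_{L^2(B_1)}+\|Kv\|\big).$$
By (32) at the scale $s^{6/5}$, we have $\|Kv\|=o(\epsilon s^{-3/2})$. Hence $\|v\|_{L^2(B_1)}^2\ge c\epsilon^2s^{-3}\ge c\epsilon^{1/2}$.

*Case 3: $\epsilon^{5/4}<\lambda<\epsilon^{12/11+\delta}$.* Put
$$w=\epsilon\lambda^{-1/4},\qquad r=\epsilon^{-\delta/2}\lambda/w,\qquad \beta=\lambda/r=\epsilon^{\delta/2}w .$$
Direct substitution shows that
$$w\ge\epsilon^{8/11},\qquad w^2\le\epsilon^{1/8}\lambda,\qquad \lambda r\le\beta^2,\qquad \epsilon r^{1/2}\le\epsilon^\delta\lambda .$$
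We will prove that $\|v\|_{L^2(B_1)}^2\ge L^{-C}w$.

Use a weight (13) for this $r$, and now set
$$q_0=\lambda\theta(2d/r)\nu,\qquad \mathcal B=\lambda|Du|-q_0\cdot Du,\qquad \mathcal E=[V]^2+\int\chi\,d\mathcal B .$$
Then (23) holds with $\sigma=Du$. By (31) and (32), $|\bar V_r|\le C\beta$ on $B_{3/2}$ and $r\|Kv\|^2\lesssim\beta^2$. So (16) gives
$$r^{-1}\|V\|_\chi^2\le C\mathcal E+\tilde O(\beta^2).\tag{35}$$

Insert $u'=u-\chi v+\psi$ in (30). Here either $\psi=0$, or $\psi$ comes from (34) with $t\le w$, so that $\chi=1$ on its support. The triangles lengthen the edge by at most $Ct^2/l^2$. We obtain
$$\langle\chi V,v\rangle+\int\chi\,d\mathcal B+\Delta\le\epsilon\langle\zeta,\chi v\rangle+\langle\operatorname{div}q_0,v\rangle+\lambda\int|\nabla\chi||v|+C\lambda R.\tag{36}$$
The gain $\Delta$ is zero for $\psi=0$, and equals $\langle\epsilon\zeta-V,\psi\rangle-C\lambda t^2/l^2$ otherwise. The other terms are estimated as follows.

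- By (14) and (35), $\langle\chi V,v\rangle\ge[V]^2-CA^{-1/2}\mathcal E-\tilde O(\beta^2)$.
- By (27) and (15), $\lambda\int|\nabla\chi||v|\le C\mathcal E/A+\tilde O(\beta\sqrt{\mathcal E}+\beta^2)$.
- We have $\operatorname{div}q_0=2\beta\theta'(2d/r)+O(\lambda)1_{\{|d|\le r\}}$. Apply (14) to the first part and Lemma 4 to the second. This gives $\langle\operatorname{div}q_0,v\rangle\lesssim\beta\sqrt{\mathcal E}+r\mathcal E+\beta^2$.

For the noise, let $r_0=L^{-C_0}\lambda/w$ and $\theta_0=\theta(d/r_0)$, and put $\psi'=(1-\theta_0)\chi v$. Use Lemma 4 on the dyadic scales between $2r_0$ and $4r$, and (27) beyond them. This gives
$$\|\psi'\|_1/r+\mathrm{TV}(\psi')\lesssim\sqrt{\mathcal E}/r_0+\mathcal E/\lambda+r .$$
By (11) with $s=r$, it follows that $\epsilon|\langle\zeta,\psi'\rangle|\lesssim\epsilon^\delta(\mathcal E+w^2)$. For large $A$, inequality (36) thus reduces to
$$\tfrac12\mathcal E+\Delta\le\epsilon\langle\zeta,\theta_0v\rangle+\tilde O(\epsilon^\delta w^2).\tag{37}$$

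Let $T_0=\int_{|d|<2r_0}|v|$. Lemma 4 gives
$$T_0\le L^C\big(\sqrt{\mathcal E}+r_0\mathcal E/\lambda+\epsilon^{10}\big),$$
with $C$ independent of $C_0$. As in Step 4, it follows that $\mathrm{TV}(\theta_0v)$ and $\int\theta_0|Du|$ are $\lesssim1+\mathcal E/\lambda$. Estimate (12) with $\ell=\sqrt\lambda$ then gives
$$\epsilon|\langle\zeta,\theta_0v\rangle|\le CLwT_0+\tilde O\big(w\sqrt{\mathcal E(1+\mathcal E/\lambda)}+w\lambda+w\mathcal E\big).$$
Fix $C_0$ so large that the multiple of $\mathcal E$ in $CLwT_0$ can be absorbed. Then (37) with $\psi=0$ yields
$$\mathcal E\lesssim w^2,\qquad T_0\lesssim w,\qquad \mathrm{TV}(\theta_0v)\lesssim1.\tag{38}$$

Now use the triangles. By (14), (35) and (38),
$$|\langle V,\psi\rangle|\le\|\chi V\|_{\dot H^{1/2}}\|K\psi\|\lesssim wt .$$
Choose $l$ comparable to $L^{-C}\sqrt\lambda$, with $C$ so large that (34) gives $\langle\epsilon\zeta-V,\psi\rangle\ge wt$. Then choose $t$ comparable to a small constant times $wl^2/\lambda$. This makes $\Delta\ge L^{-C}w^2$, and (37) implies
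$$w^2\lesssim\epsilon\langle\zeta,\theta_0v\rangle.\tag{39}$$

It remains to convert this correlation with the noise into an $L^2$ error. Let $p=L^{-C_3}$; the powers of $L$ hidden below do not depend on $C_3$. On the support of $\theta_0$, split $u$ and $v$ by level:
$$u_a=\min(\max(u,p),1-p)-p,\qquad u_b=u-u_a,$$
$$v_a=u_a-(1-2p)1_U,\qquad v_b=u_b-2p1_U .$$
Then $v=v_a+v_b$ and $|v_a|,|v_b|\le|v|$. Moreover $v_a=0$ where $|v|\le p$, so
$$\|\theta_0v_a\|_1\le\|v\|_{L^2(B_1)}^2/p,\qquad \|\theta_0v_b\|_1\lesssim w .$$
By the coarea formula, (23) also holds with $\sigma=Du_a$ and with $\sigma=Du_b$. An integration by parts gives
$$\int\theta_0|Du_b|\le C(\mathcal E/\lambda+T_0/r_0+p)\lesssim p .$$
Therefore
$$\int|\tau\cdot D(\theta_0v_a)|\lesssim\frac w{\sqrt\lambda},\qquad \int|\tau\cdot D(\theta_0v_b)|\lesssim\frac{w\sqrt p}{\sqrt\lambda}.$$
Apply (12) to $\theta_0v_a$ with $\ell=\sqrt{p\lambda}$, and to $\theta_0v_b$ with $\ell=\sqrt{\lambda/p}$. Inserting the results in (39), we find
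$$w^2\lesssim p^{-5/4}w\,\|v\|_{L^2(B_1)}^2+p^{1/4}w^2+p^{-3/4}w\lambda .$$
For large $C_3$ the last two terms are absorbed. This leaves $\|v\|_{L^2(B_1)}^2\ge L^{-C}w\ge L^{-C}\epsilon^{8/11}$, and (b) follows from the three cases. ∎

## 7. Conclusions

For models with both sharp edges and gradual transitions, the Huber penalty was shown to have a strictly better worst case rate than total variation. This remains true if the TV parameter is chosen with knowledge of the true model. The Huber parameters can be set so that the only error exceeding the minimax order, up to logarithms, is the halo (8). One additional convex problem removes this halo, and the resulting reconstruction attains the optimal exponent $4/5$.

The results are asymptotic, so they do not predict the ranking on a particular model at a fixed noise level. They assume straight rays, complete coverage, closed edges without corners and jumps bounded away from zero. The class of Candès and Donoho (2002) allows vanishing jumps but requires more smoothness between the edges. We have not proven that $16/21$ is the best exponent for the uncorrected Huber method, and total generalized variation is not covered.
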